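# Sharp limits on the solvability of the Inverse Optimal Control problem near an equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Islam, Herrmann and Carrasco showed that the minimum principle methods of Inverse Optimal Control (IOC) cannot recover the weights of a second-order linear regulator from a single real mode. This paper determines how much of that obstruction remains for nonlinear systems. The setting is an analytic infinite horizon problem with $m$ inputs, $k$ unknown weights, a controllable linearisation and a positive definite cost Hessian. One trajectory of small amplitude $\varepsilon$ is observed. On a single real mode, there are always two fixed weight vectors whose trajectories differ by $O(\varepsilon^{\lceil k/m\rceil})$, so no method tolerates noise of larger order. Under a non-resonance condition, the residual matrix of the soft-constrained method is determined up to constant factors for all small initial states, and its estimate is shown to be as accurate as the data allow, up to a constant. The lower bound is attained for quadratic costs with an unknown diagonal state weight. For almost every plant with a constant input matrix and a polynomial drift of given degree at least two, the tolerable noise then has the order of the $\lceil k/m\rceil$-th largest monomial in the modal amplitudes of the initial state.

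## I. Introduction

Inverse Optimal Control seeks the cost function for which an observed motion is optimal. Usually the cost is a weighted sum of known basis functions, and the data may be no more than one measured transient. Whether the weights can be recovered then depends on the plant, the initial state and the accuracy of the measurements.

The problem goes back to Kalman [2]. Keshavarz et al. [3] and Johnson et al. [4] estimate the weights by minimising the residual of the optimality conditions, which is the soft-constrained method. Molloy et al. [5] enforce the costate equation exactly, which is the hard-constrained method, and give rank conditions for both. Islam et al. [1] ask which initial states and dynamics satisfy these conditions. For second-order linear plants, they show that both methods fail on a single real mode. They also show that the hard-constrained method can diverge for unstable plants.

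Other identifiability conditions are given in [6], [7], and dimension bounds for receding-horizon linear regulators in [8]. For linear plants, Qu et al. [9] and Yu and Ni [10] bound the estimation error in terms of conditioning indices of the data. A minimax bound in the number of demonstrations is known for inverse reinforcement learning [11]. For nonlinear control-affine systems, there are qualitative uniqueness results for the cost, given all optimal trajectories [12], and for the multiplier of a singular trajectory [13]. To our knowledge, no earlier work determines the size of the conditioning index as a function of the initial state of a nonlinear plant.

This work does so near an equilibrium of an analytic infinite horizon problem, with a controllable linearisation and a positive definite cost Hessian. There are three results.

1. A lower bound limits every method, for all such plants and basis functions (Theorem 1). On a single real mode, the noise threshold is at most of order $\varepsilon^{\lceil k/m\rceil}$.
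2. For non-resonant problems, the soft-constrained matrix is determined up to constants, uniformly in the initial state. So is the hard-constrained matrix, under a spectral condition that makes it exist (Theorem 2). The soft-constrained error is within a constant of the ambiguity inherent in the data (Theorem 3).
3. For quadratic costs, the lower bound is attained by almost every plant with polynomial drift and constant input matrix. Quadratic drifts suffice for diagonal state weights, with any numbers of states and inputs (Theorem 4). For one input and any family of state weights, drifts of degree $\max\{k,2\}$ attain the single-mode exponent (Theorem 5).

Several tools are borrowed. Expansions in nonlinear modal amplitudes are standard in Koopman analysis [14]. The control of a series by finitely many coefficients in Lemma 2 follows the Bautin ideal method [15]. Eigenvalue orders given by counting monomials also occur for kernel matrices in the flat limit [16]. The measure of ambiguity is a modulus of continuity in the sense of [17].

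Section II recalls the two methods. Section III treats a general nonlinear problem, and Section IV treats polynomial plants with quadratic costs. Examples follow in Section V and conclusions in Section VI.

## II. Preliminaries

Multi-indices $\alpha,\beta\in\mathbb N^n$ are always non-zero. We write $|\alpha|=\sum\alpha_i$ and $z^\alpha=\prod z_i^{\alpha_i}$, and $\beta\le\alpha$ is meant componentwise. The unit vectors are $e_i$, and $^*$ is the conjugate transpose.

Constants $C>0$ may depend on the problem, the true weights and the observation length $T$. They do not depend on the initial state, the weight perturbation or the noise level. The same holds for the radius implicit in "small $x_0$". The notation $a\asymp b$ means $C^{-1}b\le a\le Cb$.

Let $y=(x,u)\in\mathbb R^n\times\mathbb R^m$. The primary problem, in the terminology of [1], is

$$
\min_u\int_0^\infty\big(\phi_0(y)+c^T\phi(y)\big)\,dt,\qquad \dot x=f(y),\quad x(0)=x_0. \tag{1}
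$$

The functions $f,\phi_0,\phi$ are known, and $c\in\mathbb R^k$ contains the unknown weights.

**Assumption 1.** The functions $f,\phi_0,\phi$ are real analytic near the origin and vanish there, as do the gradients of $\phi_0$ and $\phi$. The pair $M=f_x(0)$, $N=f_u(0)$ is controllable. The Hessian of $\phi_0+c^T\phi$ at the origin is positive definite.

By Lukes' theorem [18], (1) then has an analytic feedback that is optimal among trajectories remaining near the origin. Optimality is understood in this local sense. The closed loop is $\dot x=F(x)=\bar Mx+O(|x|^2)$, where $\bar M$ is the Hurwitz closed-loop matrix of the linear-quadratic approximation.

Let $y_c$ and $p_c$ be the optimal trajectory and costate from $x_0$. The optimal state and costate lie on the stable manifold of the Hamiltonian system. The stable manifold theorem with parameters therefore gives $\gamma>0$ and a closed ball $\mathcal B$ of radius $\rho_0$ about $c$ such that

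$$
|y_{c'}(t)|+|p_{c'}(t)|\le C|x_0|e^{-\gamma t}\qquad(c'\in\mathcal B,\ x_0\text{ small}). \tag{2}
$$

We take $\rho_0$ so small that the cost Hessian is positive definite throughout $\mathcal B$.

### A. Soft-constrained method

For a weight vector $\Delta$ and a costate $q$, define

$$
r_y(\Delta,q)=\begin{bmatrix}\dot q+f_x^Tq+\phi_x^T\Delta\\ f_u^Tq+\phi_u^T\Delta\end{bmatrix}, \tag{3}
$$

with derivatives evaluated along $y$. The minimum principle states that $r_y(c,p_c)+\nabla\phi_0(y)=0$ for $y=y_c$. Given data $\tilde y$ on $[0,T]$, the method of [4] minimises $\|r_{\tilde y}(\hat c,\hat p)+\nabla\phi_0(\tilde y)\|_{L^2(0,T)}$ over $\hat c\in\mathbb R^k$ and $\hat p\in H^1(0,T)$.

For exact data, eliminating the costate leaves a quadratic form in $\Delta=\hat c-c$:

$$
\Delta^*P_s\Delta=\min_q\|r_{y_c}(\Delta,q)\|^2_{L^2(0,T)}. \tag{4}
$$

The real symmetric matrix $P_s$ is a Schur complement of the reduced Riccati matrix $N_s^TP(0)N_s$ of [1]. Separating real and imaginary parts shows that (4) also holds for complex $\Delta$ and $q$.

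Let $\sigma_1\ge\dots\ge\sigma_k$ be the square roots of the eigenvalues of $P_s$. The IOC problem is *solvable* by this method when $\sigma_k>0$.

### B. Hard-constrained method

Let $\psi(t,\tau)$ be the transition matrix of $-f_x^T$ along $y_c$. On the infinite horizon, the matrix of this method [1], [5], restricted to the unknown weights, is

$$
W=\int_0^\infty W_1^TW_1\,dt,\qquad W_1=\phi_u^T+f_u^TL,\qquad L(t)=\int_t^\infty\psi(t,\tau)\phi_x^T(\tau)\,d\tau. \tag{5}
$$

Solvability means that $W$ exists and is positive definite.

### C. Motivation for a quantitative analysis

A single mode of a linear plant contains one exponential. For a nonlinear plant it also contains harmonics, which may restore the rank of $P_s$. A rank test cannot show how useful these harmonics are, since they vanish rapidly with the amplitude. The size of $\sigma_k$ is needed, together with its meaning for other methods.

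## III. Limits on solvability for a general nonlinear primary problem

### A. A lower bound for every method

The first lemma converts a small residual into a second cost with almost the same optimal trajectory.

**Lemma 1.** Let Assumption 1 hold and fix $K>0$. If $x_0$ is small, $c+\Delta\in\mathcal B$, and $q$ is a real $C^1$ function with $|q(t)|\le K|x_0|$ for $t\ge0$, then

$$
\|y_{c+\Delta}-y_c\|_{L^2(0,\infty)}\le C\,\|r_{y_c}(\Delta,q)\|_{L^2(0,\infty)}.
$$

*Proof:* Put $\ell=\phi_0+(c+\Delta)^T\phi$, $y=y_c$, $\tilde p=p_c+q$ and $r=r_y(\Delta,q)$. Let $y',p'$ be the optimal trajectory and costate for $c+\Delta$. Then

$$
\nabla\ell(y')+Df(y')^Tp'+(\dot p',0)=0,\qquad \nabla\ell(y)+Df(y)^T\tilde p+(\dot{\tilde p},0)=r.
$$

Let $\eta=y'-y$ and $\xi=x'-x$. Both $Df(y')\eta$ and $Df(y)\eta$ equal $\dot\xi+O(|\eta|^2)$. Subtracting the equations, multiplying by $\eta$ and using (2) gives

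$$
\big(\nabla\ell(y')-\nabla\ell(y)\big)^T\eta+\frac{d}{dt}\big[(p'-\tilde p)^T\xi\big]=-r^T\eta+O(|x_0||\eta|^2).
$$

The first term is at least $C^{-1}|\eta|^2$, so it absorbs the last term for small $x_0$. The derivative integrates to zero, because $\xi(0)=0$, $\xi(t)\to0$ and the costates are bounded. The Cauchy–Schwarz inequality completes the proof. ∎

For a nonlinear plant, a motion on $s$ modes is a motion on an invariant manifold of dimension $s$.

**Theorem 1.** Let Assumption 1 hold. Let $\mathcal M$ be an analytic manifold of dimension $s$, $1\le s\le n$, which contains the origin and to which $F$ is tangent. Suppose that the integer $d\ge1$ satisfies

$$
m\left[\binom{s+d-1}{s}-1\right]<k. \tag{6}
$$

Then there is a fixed $c'$ with $|c'-c|=\rho_0$ such that

$$
\|y_{c'}-y_c\|_{L^2(0,\infty)}\le C|x_0|^d\qquad\text{for all small }x_0\in\mathcal M.
$$

*Proof:* Choose analytic coordinates $\zeta\in\mathbb R^s$ on $\mathcal M$, centred at the origin. The closed loop becomes $\dot\zeta=G\zeta+O(|\zeta|^2)$.

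Consider costates $q(\zeta)$ that are polynomials of degree at most $d-1$ with $q(0)=0$. They have $nh$ coefficients, where $h$ is the bracket in (6). The residual (3) is then an analytic function of $\zeta$ that vanishes at zero. Requiring it to be $O(|\zeta|^d)$ imposes $(n+m)h$ homogeneous linear equations on the $k+nh$ unknowns $(\Delta,q)$. By (6), there is a non-zero real solution.

Suppose that this solution has $\Delta=0$. The lowest non-zero homogeneous part $\bar q$ of $q$ then satisfies

$$
D\bar q(\zeta)G\zeta+M^T\bar q(\zeta)=0,\qquad N^T\bar q(\zeta)=0.
$$

Thus $w(t)=\bar q(e^{Gt}\zeta)$ satisfies $\dot w=-M^Tw$ and $N^Tw=0$. Controllability forces $w=0$ for every $\zeta$, which is a contradiction.

We may therefore scale the solution so that $|\Delta|=\rho_0$. By (2), its residual along the trajectory is at most $C|x_0|^de^{-\gamma t}$. Apply Lemma 1 with $c'=c+\Delta$. ∎

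**Remark 1.** At noise level $C|x_0|^d$, the same record is consistent with both $c$ and $c'$, even if it is infinitely long. Every method then errs by at least $\rho_0/2$ for one of them. For a single real mode, (6) allows $d=\lceil k/m\rceil$. For one under-damped pair, it allows $d$ of about $\sqrt{2k/m}$.

### B. The soft- and hard-constrained matrices for all small initial states

Let $\lambda=(\lambda_1,\dots,\lambda_n)$ be the eigenvalues of $\bar M$, and let $\Lambda=\operatorname{diag}(\lambda)$.

**Assumption 2.** The numbers $\alpha\cdot\lambda$ are pairwise distinct, and none is an eigenvalue of $-M$.

Poincaré's theorem [19] states that an analytic vector field with Hurwitz linear part is analytically linearisable if $\alpha\cdot\lambda\ne\lambda_i$ whenever $|\alpha|\ge2$. Hence there is an analytic change of variables

$$
x=\Phi(z)=Vz+O(|z|^2),\qquad \dot z=\Lambda z,
$$

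where $V$ is a matrix of eigenvectors of $\bar M$. The *modal amplitudes* of $x_0$ are $z=\Phi^{-1}(x_0)\in\mathbb C^n$. We put $|z|=\max_i|z_i|$, so that $|z|\asymp|x_0|$.

Through $\Phi$ and the optimal feedback, the derivatives of $f$ and $\phi$ become functions of $z$. Define $Y$ and the $m\times k$ matrices $R_\alpha$ by

$$
\sum_i\lambda_iz_i\,\partial_iY+f_x^TY+\phi_x^T=0,\quad Y(0)=0,\qquad f_u^TY+\phi_u^T=\sum_\alpha R_\alpha z^\alpha. \tag{7}
$$

Thus $R_\alpha\Delta=0$ is the set of $m$ equations supplied by the harmonic $e^{(\alpha\cdot\lambda)t}$. These matrices do not depend on $x_0$. Rescaling the eigenvectors multiplies each of them by a non-zero scalar.

**Lemma 2.** Under Assumptions 1 and 2, (7) has a unique analytic solution $Y$, which is real at real states. There is an integer $d_0\ge\max\{k,2\}$ such that, for all small $z$ and all $\Delta\in\mathbb C^k$,

$$
\sum_{|\alpha|>d_0}|z^\alpha||R_\alpha\Delta|\le C|z|\,\mathcal N_z(\Delta),\qquad \mathcal N_z(\Delta):=\sum_{|\alpha|\le d_0}|z^\alpha||R_\alpha\Delta|. \tag{8}
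$$

*Proof:* Use the norm $\sum\|Y_\alpha\|\rho^{|\alpha|}$ on power series without constant term. The operator $\sum\lambda_iz_i\partial_i+M^T$ multiplies $Y_\alpha$ by $(\alpha\cdot\lambda)I+M^T$. These matrices have uniformly bounded inverses, by Assumption 2 and because $\operatorname{Re}(\alpha\cdot\lambda)\to-\infty$.

Multiplication by $f_x^T-M^T$ has norm $O(\rho)$. For small $\rho$, a Neumann series therefore solves (7), and $\|R_\alpha\|\le C\rho^{-|\alpha|}$. The coefficients of $Y$ are determined degree by degree, so the solution is unique. It is real at real states because the equation is real in the coordinates $x$.

Call $\alpha$ *new* if some row of $R_\alpha$ is outside the span of the rows of the $R_\beta$ with $\beta\le\alpha$, $\beta\ne\alpha$. By Dickson's lemma, every infinite subset of $\mathbb N^n$ contains an infinite increasing chain. Along a chain of new indices, the row span of $\{R_\beta:\beta\le\alpha\}$ grows strictly, and its dimension is at most $k$. Hence there are finitely many new indices. Choose $d_0\ge\max\{k,2\}$ at least as large as their degrees.

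By induction on $|\alpha|$, the rows of every $R_\alpha$ lie in the row span of $\{R_\beta:\beta\le\alpha,\ |\beta|\le d_0\}$. Only finitely many such collections occur. Consequently, with $C$ independent of $\alpha$,

$$
|R_\alpha\Delta|\le C\rho^{-|\alpha|}\sum_{\beta\le\alpha,\ |\beta|\le d_0}|R_\beta\Delta|.
$$

For these $\beta$ and $|z|\le1$, we have $|z^\alpha|\le|z^\beta||z|^{|\alpha|-d_0}$. Finally, $\sum_{|\alpha|>d_0}\rho^{-|\alpha|}|z|^{|\alpha|-d_0}\le C|z|$ when $|z|\le\rho/2$. This proves (8). ∎

The tail in (8) is small relative to $\mathcal N_z(\Delta)$ itself. This permits estimates that remain valid as some modal amplitudes approach zero.

**Theorem 2.** Let Assumptions 1 and 2 hold and fix $T>0$. For all small $x_0$ and all $\Delta\in\mathbb C^k$,

$$
(\Delta^*P_s\Delta)^{1/2}\asymp\mathcal N_z(\Delta). \tag{9}
$$

If also $\operatorname{Re}(\mu+\lambda_i)<0$ for every eigenvalue $\mu$ of $M$ and every $i$, then $W$ exists and (9) holds with $W$ in place of $P_s$.

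*Proof:* Write $Y(t)$ for $Y(e^{\Lambda t}z)$ and substitute $q=Y(t)\Delta+w$. By (7),

$$
r_{y_c}(\Delta,q)=\begin{bmatrix}\dot w+f_x^Tw\\ f_u^Tw+\sum_\alpha e^{(\alpha\cdot\lambda)t}z^\alpha R_\alpha\Delta\end{bmatrix}. \tag{10}
$$

Taking $w=0$ and using (8) gives

$$
\|r_{y_c}(\Delta,Y\Delta)\|_{L^2(0,\infty)}\le C\mathcal N_z(\Delta), \tag{11}
$$

which proves the upper bound in (9).

For the lower bound, consider the fixed operator

$$
\mathcal T(w,b)=\Big(\dot w+M^Tw,\ \ N^Tw+\sum_{|\alpha|\le d_0}e^{(\alpha\cdot\lambda)t}b_\alpha\Big),
$$

where $w\in H^1(0,T)$ and $b_\alpha\in\mathbb C^m$. Call its first component $h$. Variation of constants gives $\|w-e^{-M^Tt}w(0)\|_{H^1}\le C\|h\|_{L^2}$. The finite-dimensional map

$$
(w(0),b)\mapsto N^Te^{-M^Tt}w(0)+\sum_{|\alpha|\le d_0}e^{(\alpha\cdot\lambda)t}b_\alpha
$$

is injective. Indeed, if the right side vanishes on $[0,T]$, Assumption 2 and the independence of exponentials give $b=0$. Controllability then gives $w(0)=0$. These two facts imply

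$$
\|w\|_{H^1}+\sum|b_\alpha|\le C\|\mathcal T(w,b)\|_{L^2(0,T)}.
$$

Take $b_\alpha=z^\alpha R_\alpha\Delta$. By (2) and (8), the residual (10) differs from $\mathcal T(w,b)$ by at most $C|z|(\|w\|_{H^1}+\mathcal N_z(\Delta))$ in $L^2(0,T)$. For small $x_0$, it follows that

$$
\|w\|_{H^1}+\mathcal N_z(\Delta)\le C\|r_{y_c}(\Delta,q)\|_{L^2(0,T)}. \tag{12}
$$

This completes the proof of (9).

For the hard-constrained method, (7) gives $\frac{d}{d\tau}[\psi(t,\tau)Y(\tau)]=-\psi(t,\tau)\phi_x^T(\tau)$. Since $f_x-M$ is integrable, Gronwall's inequality gives $\|\psi(t,\tau)\|\le Ce^{a(\tau-t)}$ for $\tau\ge t$ and any fixed $a>\max\operatorname{Re}\mu$. Both $Y(\tau)$ and $\phi_x(\tau)$ are $O(e^{\tau\max\operatorname{Re}\lambda_i})$.

Under the spectral condition, the integral defining $L$ therefore converges and $L=Y$. Thus $\Delta^*W\Delta$ is the square of the left side of (11). It lies between $\Delta^*P_s\Delta$ and $C\mathcal N_z(\Delta)^2$. ∎

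For $0<|z|<1$, arrange the numbers $|z^\alpha|$, with repetitions, as

$$
a_1(z)\ge a_2(z)\ge\cdots.
$$

For a finite set $S$ of multi-indices, let $R_S$ be the stack of the $R_\alpha$ with $\alpha\in S$. Call $S$ a *lower set* if $\beta\le\alpha\in S$ implies $\beta\in S$.

**Corollary 1.** Under Assumptions 1 and 2, the following hold for all small $x_0\ne0$ and $1\le j\le k$.

1. Solvability by the soft-constrained method depends on $x_0$ only through the set $\{i:z_i\ne0\}$.
2. $\sigma_j\le Ca_{\lceil j/m\rceil}(z)$.
3. If the members of $S$ have degree at most $d_0$ and $\operatorname{rank}R_S\ge j$, then $\sigma_j\ge C^{-1}\min_{\alpha\in S}|z^\alpha|$.
4. If $\operatorname{rank}R_S=\min\{m|S|,k\}$ for every lower set with $|S|\le\lceil k/m\rceil$, then $\sigma_j\asymp a_{\lceil j/m\rceil}(z)$.

*Proof:* By (9), $\ker P_s$ is the common kernel of the $R_\alpha$ with $|\alpha|\le d_0$ and $z^\alpha\ne0$. This proves part 1.

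Put $i=\lceil j/m\rceil$. The $R_\alpha$ belonging to the $i-1$ largest monomials have a common kernel of codimension at most $m(i-1)\le j-1$. On this kernel, $\mathcal N_z(\Delta)\le Ca_i(z)|\Delta|$. The Courant–Fischer theorem gives part 2. Applied on $(\ker R_S)^\perp$, it gives part 3.

A proper divisor of a non-zero monomial has larger modulus than that monomial. The indices of the $i$ largest monomials therefore form a lower set, whose members have degree at most $i\le d_0$. Part 4 now follows from parts 2 and 3. ∎

**Remark 2.** For a linear plant with quadratic cost, $R_\alpha=0$ when $|\alpha|\ge2$. A single mode then gives rank at most $m$, in agreement with [1, Corollary 1 and Lemma 2].

For an under-damped second-order closed loop, $|z_1|\asymp|z_2|$, so solvability does not depend on $x_0\ne0$. This disagrees with [1, Lemma 4(ii)]. The discrepancy comes from the real and imaginary parts in [1, (51), (52)]. In the notation used there, $HN=x_a(\mu-j\delta)$, which gives

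$$
\det\begin{bmatrix}H_rN&H_cN\end{bmatrix}=(x_{1,0}^2+x_{2,0}^2)(\mu_1\mu_2+\delta_1\delta_2).
$$

### C. Optimality of the soft-constrained method under noise

For $\delta>0$, define the ambiguity

$$
\mathcal E(x_0,\delta)=\sup\big\{|c'-c|:\ c'\in\mathcal B,\ \|y_{c'}-y_c\|_{L^2(0,T)}\le\delta\big\}.
$$

As in Remark 1, no method can guarantee an error below $\mathcal E/2$ for all the weights in this set. Measured data are taken to be measurable functions with values in a fixed closed ball about the origin on which $f,\phi_0,\phi$ are analytic.

**Theorem 3.** Let Assumptions 1 and 2 hold and fix $T>0$. For all small $x_0$ and all $\delta>0$,

$$
\mathcal E(x_0,\delta)\asymp\min\{1,\delta/\sigma_k\},
$$

where $\delta/0=\infty$. If $\|\tilde y-y_c\|_{L^2(0,T)}\le\delta$, the soft-constrained estimate from $\tilde y$, projected onto $\mathcal B$, has error at most $C\mathcal E(x_0,\delta)$.

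*Proof:* Let $\Delta$ be a real eigenvector of $P_s$ for $\sigma_k^2$, with $|\Delta|\le\rho_0$. Lemma 1 with $q=Y\Delta$, together with (11) and (9), gives

$$
\|y_{c+\Delta}-y_c\|_{L^2(0,\infty)}\le C\sigma_k|\Delta|.
$$

Choosing $|\Delta|=\min\{\rho_0,\delta/(C\sigma_k)\}$ proves the lower bound on $\mathcal E$.

Both upper bounds are trivial unless $\delta\le\theta\sigma_k$, where $\theta>0$ is a constant to be chosen. Write $(\hat c,\hat p)=(c+\Delta,p_c+q)$ and $q=Y\Delta+w$. The derivatives of $f$ and $\phi$ are Lipschitz, and $\|q\|_\infty\le C(|\Delta|+\|w\|_{H^1})$. Hence

$$
\|r_{\tilde y}(\Delta,q)-r_{y_c}(\Delta,q)\|_{L^2(0,T)}\le C\delta\,(|\Delta|+\|w\|_{H^1}).
$$

Since $\sigma_k$ is bounded, (12) and (9) imply, for sufficiently small $\theta$,

$$
\|w\|_{H^1}+\sigma_k|\Delta|\le C\|r_{\tilde y}(\Delta,q)\|_{L^2(0,T)}. \tag{13}
$$

The soft-constrained problem therefore has a unique minimiser.

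The full residual for the data $\tilde y$ has norm at most $C\delta$ at $(c,p_c)$, and hence also at the minimiser. The difference of these two residuals is $r_{\tilde y}(\Delta,q)$. By (13), $|\Delta|\le C\delta/\sigma_k$, and projection onto $\mathcal B$ cannot increase the error.

Finally, for $\tilde y=y_{c'}$ the minimiser is $(c',p_{c'})$. This gives the upper bound on $\mathcal E$. ∎

Thus $\sigma_k$ is, up to constants, the noise threshold of the IOC problem itself.

## IV. Attainment of the limits for a polynomial primary problem with quadratic cost

We now consider

$$
\dot x=Mx+g(x)+Nu,\qquad \phi_0=u^TEu,\qquad \phi_i=x^TD_ix. \tag{14}
$$

The symmetric matrices $D_1,\dots,D_k$ are linearly independent. The matrices $E$ and $D=\sum c_iD_i$ are fixed and positive definite. The polynomial $g$ has terms of degrees $2,\dots,\nu$. "Almost every plant" refers to Lebesgue measure on the coefficients of $(M,N,g)$.

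The ranks required by Corollary 1 can be established without solving an optimal control problem. Call $(M,N_0,g)$ a *test system* if the eigenvalues of $M$ are real, negative and linearly independent over $\mathbb Q$. No condition is placed on $N_0$. For a test system, compute $\Phi$ and $Y$ along the free motion $u=0$, and put $R^0_\alpha=N_0^TY_\alpha$.

**Lemma 3.** Almost every plant (14) satisfies Assumptions 1 and 2. Let $S$ be finite, and suppose that $\operatorname{rank}R^0_S\ge l$ for one test system. Then almost every plant has $\operatorname{rank}R_S\ge l$ for every ordering of the eigenvalues of $\bar M$.

*Proof:* Let $\Omega$ be the open set of plants with $(M,N)$ stabilisable. It contains the plants with $(M,N)$ controllable, which have full measure. It is connected, being the image of the map $(A,N,\Theta,g)\mapsto(A-N\Theta,N,g)$ with $A$ Hurwitz.

The stabilising Riccati solution is real analytic on $\Omega$ by the implicit function theorem. So is every Taylor coefficient of the optimal feedback. Indeed, the higher terms of the value function are found recursively by inverting $h\mapsto Dh(x)\bar Mx$ on homogeneous polynomials [18].

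It follows that a polynomial in $\lambda$, with coefficients analytic on $\Omega$, becomes analytic on $\Omega$ when multiplied over all orderings of $\lambda$. If this product is non-zero at one point, it is non-zero almost everywhere.

Apply this observation to $(\alpha-\beta)\cdot\lambda$, for $\alpha\ne\beta$, and to $\det((\alpha\cdot\lambda)I+M)$. The products are non-zero at a test system with zero input matrix. There are countably many of them, so Assumption 2 holds almost everywhere.

Next, fix an $l\times l$ minor that is non-zero for the given test system. Parametrise test systems by $(\lambda,V,N_0,g)$, with $M=V\Lambda V^{-1}$. They are dense in an open set of these parameters, and the minor is a non-zero rational function of them. So are its images under simultaneous permutations of $\lambda$ and the columns of $V$. We can therefore choose one test system for which the minor is non-zero in every ordering. For this system, choose a real vector $b$ such that $V^{-1}b$ has no zero entry.

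On $\Omega$, take the columns of $V$ to be $\operatorname{adj}(\lambda_iI-\bar M)b$. Solving for $\Phi$ and $Y$ degree by degree expresses the minor of $R_S$ as $H_1/H_2$. Here $H_1,H_2$ are polynomials in $\lambda$ with coefficients analytic on $\Omega$. The denominator is a product of powers of $\det V$, of factors $\alpha\cdot\lambda-\lambda_i$ with $|\alpha|\ge2$, and of factors $\det((\alpha\cdot\lambda)I+M)$.

Consider the plants $(M,\tau N_0,g)$ formed from the chosen test system. As $\tau\to0$, their closed-loop Taylor coefficients tend to those of the free motion. Since $R_\alpha=\tau N_0^TY_\alpha$, the minor divided by $\tau^l$ has a non-zero limit in every ordering, and so does $H_2$. The product of $H_1H_2$ over all orderings is thus non-zero for small $\tau\ne0$. It is therefore non-zero almost everywhere. ∎

### A. Diagonal state weights and any number of inputs

This is the cost structure of [1], in arbitrary dimension.

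**Theorem 4.** Let $n,m\ge1$, $\nu\ge2$, $k=n$ and $\phi_i=x_i^2$. For almost every plant (14), each fixed $T>0$ and all small $x_0\ne0$,

$$
\sigma_j\asymp a_{\lceil j/m\rceil}(z)\quad(1\le j\le n),\qquad \mathcal E(x_0,\delta)\asymp\min\Big\{1,\frac{\delta}{a_{\lceil n/m\rceil}(z)}\Big\}. \tag{15}
$$

*Proof:* There are finitely many lower sets $S$ with $|S|\le\lceil n/m\rceil$. By Corollary 1, Theorem 3 and Lemma 3, it suffices to construct, for each of them, a quadratic test system with $\operatorname{rank}R^0_S=\min\{m|S|,n\}$.

*Step 1: the test system.* Let $\mathcal I=\{j:e_j\in S\}$. Every $\alpha\in S$ is supported in $\mathcal I$. Choose disjoint sets $J_\alpha\subset\{1,\dots,n\}$, $\alpha\in S$, such that

$$
1\le|J_\alpha|\le m,\qquad\sum_{\alpha\in S}|J_\alpha|=\min\{m|S|,n\},\qquad j\in J_{e_j}\ \text{ for }j\in\mathcal I.
$$

Call $i$ *assigned* if it belongs to some $J_\alpha$, and then write $\alpha(i)=\alpha$. Take negative, rationally independent $\lambda_i$, and define the drift by

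$$
\dot x_i=\begin{cases}
\lambda_ix_i,& i\in\mathcal I\text{ or }i\text{ unassigned},\\
\lambda_ix_i+x_j,& i\in J_{e_j}\setminus\{j\},\\
\lambda_ix_i+x_jx_{i'},& |\alpha(i)|\ge2.
\end{cases}
$$

In the last line, choose any $j$ with $e_j\le\alpha(i)$ and any $i'\in J_{\alpha(i)-e_j}$. This is possible because $S$ is a lower set. The linear part is triangular after reordering, with eigenvalues $\lambda_i$.

Let $N_0$ connect each assigned state to one input with unit gain, using different inputs within each $J_\alpha$. Its other rows are zero.

*Step 2: the harmonics.* Only the restriction to $z_i=0$, $i\notin\mathcal I$, affects $R_S^0$. Solving the state equations successively, the restriction of $\Phi$ is

$$
x_i=\kappa_iz^{\alpha(i)}\ \ (i\text{ assigned}),\qquad x_i=0\ \ (i\text{ unassigned}).
$$

Here $\kappa_j=1$ for $j\in\mathcal I$. Every other $\kappa_i$ is an earlier coefficient divided by $\alpha(i)\cdot\lambda-\lambda_i$, and so is non-zero.

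Call $h$ an *ancestor* of $i$ if $x_h$ enters the equation for $x_i$ through a chain of coupling terms. Column $i$ of (7) is forced only in component $i$, by $2x_i$. Solving from $i$ back through its ancestors gives

$$
Y_{ii}=-\frac{2\kappa_i\,z^{\alpha(i)}}{\alpha(i)\cdot\lambda+\lambda_i},\qquad Y_{hi}=\text{const}\cdot z^{2\alpha(i)-\alpha(h)}\quad(h\text{ an ancestor of }i). \tag{16}
$$

All other components vanish. The second formula follows by induction, because the derivative of the coupling term of state $h'$ with respect to $x_h$ is a multiple of $z^{\alpha(h')-\alpha(h)}$.

*Step 3: the rank.* Associate with each assigned state $h$ the row of $R^0_{\alpha(h)}$ belonging to its input. These rows and the assigned columns form a square submatrix of $R^0_S$.

In column $i$, the term $Y_{ii}$ gives a non-zero diagonal entry. By (16), the ancestors contribute as follows.

- If $i\in\mathcal I$, there are no ancestors.
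- If $i\in J_{e_j}\setminus\{j\}$, the only contribution is in row $j$.
- If $|\alpha(i)|\ge2$, every ancestor has smaller degree. Contributions then occur only in rows of degree greater than $|\alpha(i)|$.

List first the states of degree one outside $\mathcal I$, then $\mathcal I$, and then the remaining assigned states by increasing degree. In this order the submatrix is triangular with non-zero diagonal. ∎

**Remark 3.** Suppose that $s$ modal amplitudes are of order $\varepsilon$ and the others vanish. Counting monomials gives $a_{\lceil k/m\rceil}(z)\asymp\varepsilon^d$, where $d$ is the largest integer satisfying (6). Hence, for $k=n$, the exponent of Theorem 1 cannot be raised for any $n$, $m$ or $s$.

### B. Arbitrary state weights and a single input

Here $k$ may be as large as $n(n+1)/2$. For a linear plant, Remark 2 limits the rank of $P_s$ to $n$.

**Theorem 5.** Let $m=1$ and $n\ge2$. For almost every plant (14), each fixed $T>0$ and all small $x_0$, the following hold.

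1. If $\nu\ge\max\{k,2\}$, then $\sigma_j\ge C^{-1}|x_0|^j$ for $1\le j\le k$. If only one modal amplitude is non-zero, then $\sigma_j\asymp|x_0|^j$.
2. If $\nu\ge2$ and $k>n$, then $C^{-1}\min_i|z_i|^2\le\sigma_k\le C|x_0|^2$.

*Proof:* Put $D_\Delta=\sum\Delta_iD_i$. For a test system, let $U(x)$ be the integral of $x(t)^TD_\Delta x(t)$ along the free motion from $x$. It satisfies

$$
DU(x)\,(Mx+g(x))=-x^TD_\Delta x. \tag{17}
$$

Differentiating (17) and comparing with (7) shows that $Y\Delta=\nabla U$. Thus $R^0_\alpha\Delta$ is the coefficient of $z^\alpha$ in $N_0^T\nabla U(\Phi(z))$.

*Part 1.* Let $\Gamma(\tau)=(\tau^2,\tau^4,\dots,\tau^{2^n})^T$. The products $\Gamma_a\Gamma_b$, $a\le b$, are distinct powers of $\tau$. Hence the $k$ polynomials $\Gamma^TD_i\Gamma$ are linearly independent, and their Wronskian is non-zero at some $\tau_0\ne0$.

Put $X(\tau)=\tau\Gamma(\tau_0+\tau)$, and let $[\,\cdot\,]_j$ denote the coefficient of $\tau^j$. By the choice of $\tau_0$, the map

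$$
\Delta\mapsto\big([X^TD_\Delta X]_{j+1}\big)_{j=1}^k \tag{18}
$$

is invertible. Complete $v_1=X'(0)$ to a basis $v_1,\dots,v_n$, and define

$$
N_0=v_1+v_2,\qquad\Phi(z)=X(z_1)+z_2\big(N_0-X'(z_1)\big)+\sum_{i\ge3}z_iv_i.
$$

The matrix $D\Phi(0)$ has columns $v_i$ and is invertible. Take as drift the image of $\dot z=\Lambda z$ under $\Phi$. Truncating this drift after degree $k$ does not alter $R^0_\alpha$ for $|\alpha|\le k$, so we may compute before truncation.

By (17), the coefficient of $z^\beta$ in $U\circ\Phi$ is that of $\Phi^TD_\Delta\Phi$ divided by $-\beta\cdot\lambda$. On the $z_1$-axis, $N_0=\partial_1\Phi+\partial_2\Phi$, so $N_0^T\nabla U=(\partial_1+\partial_2)(U\circ\Phi)$ there. Therefore

$$
R^0_{je_1}\Delta=-\frac{[X^TD_\Delta X]_{j+1}}{\lambda_1}-\frac{2\,[X^TD_\Delta(N_0-X')]_j}{j\lambda_1+\lambda_2}.
$$

As $\lambda_2\to-\infty$, the second term vanishes. By (18), the rows $R^0_{e_1},\dots,R^0_{ke_1}$ are independent for a suitable test system.

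By Lemma 3, for almost every plant the rows $R_{e_i},\dots,R_{ke_i}$ are independent for every $i$. Choose $i$ with $|z_i|=|z|$, and apply part 3 of Corollary 1 to $\{e_i,\dots,je_i\}$. This gives the lower bound. On a single mode, $a_j(z)=|z|^j$, and part 2 of Corollary 1 gives the upper bound.

*Part 2.* Take the test system

$$
\dot x_1=\lambda_1x_1,\qquad\dot x_i=\lambda_ix_i+x_1x_i\quad(i\ge2),\qquad N_0=e_1.
$$

Suppose that $R^0_\alpha\Delta=0$ for $|\alpha|\le2$, that is, $\partial U/\partial x_1=O(|x|^3)$. Write $D_\Delta=(d_{ab})$. The quadratic part of $U$ is

$$
U_2=-\sum_{a,b}\frac{d_{ab}x_ax_b}{\lambda_a+\lambda_b},
$$

so $d_{1b}=0$ for all $b$. Then $DU_2(x)g(x)=2x_1U_2$, and (17) gives the cubic part

$$
U_3=2x_1\sum_{a,b\ge2}\frac{d_{ab}x_ax_b}{(\lambda_a+\lambda_b)(\lambda_1+\lambda_a+\lambda_b)}.
$$

Since $\partial U_3/\partial x_1=0$, we obtain $D_\Delta=0$ and hence $\Delta=0$.

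The rows of degree at most two thus have rank $k$. Lemma 3 and part 3 of Corollary 1 give the lower bound. There are only $n<k$ monomials of degree one, so $a_k(z)\le|z|^2$. This gives the upper bound. ∎

## V. Examples

**Example 1.** Consider

$$
\dot x_1=x_2,\qquad\dot x_2=bx_1^2+u,
$$

with running cost $c_1x_1^2+c_2x_2^2+u^2$ and $c=(2,3)$. The closed loop is over-damped, with $\lambda=(-1,-\sqrt2)$. Since $M$ is nilpotent, Assumptions 1 and 2 and the spectral condition of Theorem 2 all hold.

With $\xi=x_1$, optimal trajectories satisfy

$$
\xi^{(4)}-3\ddot\xi+2\xi=b\,\tfrac{d^2}{dt^2}(\xi^2)+2b\,\xi\ddot\xi-2b^2\xi^3.
$$

On the two modes, this gives $\xi=z_1+bz_1^2+\cdots$ and $\xi=z_2+\frac{2b}{7}z_2^2+\cdots$. The scalar $h=N^TY\Delta$ satisfies $\ddot h-2b\xi h=2(\Delta_1\xi-\Delta_2\ddot\xi)$. Comparing coefficients yields

$$
R_{e_1}=(2,-2),\quad R_{e_2}=(1,-2),\quad R_{2e_1}=b\big(\tfrac32,-3\big),\quad R_{2e_2}=b\big(\tfrac9{28},-\tfrac{15}{14}\big).
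$$

The three lower sets of size two have determinants $-2$, $-3b$ and $-3b/7$. For each fixed $b$, and for both methods, it follows that

$$
\sigma_2\asymp\begin{cases}\min(|z_1|,|z_2|),&b=0,\\ \min(|z_1|,|z_2|)+|x_0|^2,&b\ne0.\end{cases}
$$

The first line contains the single-mode failure of [1]. In the second, a single mode determines the weights with a noise threshold of order $|x_0|^2$. By Theorem 1, no other analytic nonlinearity improves this order.

**Example 2.** The results also describe late observations of an ordinary trajectory. Take a plant for which (15) holds, and fix a small initial state with every $z_i\ne0$. The window $[t,t+T]$ starts at the modal amplitudes $e^{\Lambda t}z$. Its noise threshold therefore has order $e^{-\omega t}$ as $t\to\infty$, where $\omega$ is the $\lceil n/m\rceil$-th smallest of the numbers $-\operatorname{Re}(\alpha\cdot\lambda)$, counted with repetitions.

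For $n=3$, $m=1$ and closed-loop eigenvalues near $-1,-10,-100$, this gives $\omega=3|\lambda_1|\approx3$. For a linear plant with the same eigenvalues, Theorem 2 gives a decay rate of at least $|\lambda_3|\approx100$. In the nonlinear plant, the harmonics of the slow mode supply the equations that the fast modes no longer provide.

**Example 3.** Let $n=4$ and $m=1$, with all ten entries of the symmetric matrix $D$ unknown. A linear plant reveals at most four combinations of them. For almost every plant (14) with $\nu=10$, each small non-zero trajectory determines all ten, by Theorem 5. The noise threshold has order $\varepsilon^2$ when all four modal amplitudes have order $\varepsilon$. It falls to order $\varepsilon^{10}$ on a single real mode.

## VI. Conclusion

Near an equilibrium, each harmonic of an optimal trajectory supplies at most $m$ equations for the weights, with a strength given by a monomial in the modal amplitudes. Under Assumption 1, this count limits every IOC method. Under non-resonance, it determines the soft-constrained matrix up to constants, and also the hard-constrained matrix when the spectral condition holds. The soft-constrained estimate then reaches the accuracy that the data allow, up to a constant. For diagonal quadratic costs, almost every nonlinear plant of the form (14) attains the count at all small initial states.

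The results are local, and their constants depend on the plant, the weights and the observation length. For resonant problems, including critically damped ones, only the lower bound of Theorem 1 has been proved. For non-diagonal weights with one input, the generic order has been found for a single mode and for comparable modal amplitudes. The intermediate initial states, and non-diagonal weights with several inputs, remain open.

## References

[1] A. Islam, G. Herrmann and J. Carrasco, "Solvability of the Inverse Optimal Control problem based on the minimum principle," arXiv:2403.09375, 2024.

[2] R. E. Kalman, "When is a linear control system optimal?" *Journal of Basic Engineering*, vol. 86, pp. 51–60, 1964.

[3] A. Keshavarz, Y. Wang and S. Boyd, "Imputing a convex objective function," *IEEE International Symposium on Intelligent Control*, pp. 613–619, 2011.

[4] M. Johnson, N. Aghasadeghi and T. Bretl, "Inverse optimal control for deterministic continuous-time nonlinear systems," *IEEE Conference on Decision and Control*, pp. 2906–2913, 2013.

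[5] T. L. Molloy, J. Inga, M. Flad, J. J. Ford, T. Perez and S. Hohmann, "Inverse open-loop noncooperative differential games and inverse optimal control," *IEEE Transactions on Automatic Control*, vol. 65, pp. 897–904, 2020.

[6] W. Jin, D. Kulić, S. Mou and S. Hirche, "Inverse optimal control from incomplete trajectory observations," *International Journal of Robotics Research*, vol. 40, 2021.

[7] H. Zhang, J. Umenberger and X. Hu, "Inverse optimal control for discrete-time finite-horizon linear quadratic regulators," *Automatica*, vol. 110, 108593, 2019.

[8] Z. Jin, J. Li and D. Fridovich-Keil, "Characterizing identifiability and generalization for inverse receding-horizon linear-quadratic regulator problems," arXiv:2609.14053, 2026.

[9] C. Qu, J. He and X. Duan, "3DIOC: Direct data-driven inverse optimal control for LTI systems," arXiv:2409.10884, 2024.

[10] M. Yu and Y.-H. Ni, "Structure and conditioning in finite-horizon continuous-time inverse linear quadratic regulation with unknown dynamics," arXiv:2608.11932, 2026.

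[11] A. Schlaginhaufen and M. Kamgarpour, "Fast rates for inverse reinforcement learning," arXiv:2605.14599, 2026.

[12] F. Jean and S. Maslovskaya, "Injectivity of the inverse optimal control problem for control-affine systems," *IEEE Conference on Decision and Control*, 2019.

[13] Y. Chitour, F. Jean and E. Trélat, "Singular trajectories of control-affine systems," *SIAM Journal on Control and Optimization*, vol. 47, 2008.

[14] A. Mauroy, I. Mezić and J. Moehlis, "Isostables, isochrons, and Koopman spectrum for the action–angle representation of stable fixed point dynamics," *Physica D*, vol. 261, 2013.

[15] J.-P. Françoise and Y. Yomdin, "Bernstein inequalities and applications to analytic geometry and differential equations," *Journal of Functional Analysis*, vol. 146, 1997.

[16] S. Barthelmé and K. Usevich, "Spectral properties of kernel matrices in the flat limit," *SIAM Journal on Matrix Analysis and Applications*, vol. 42, 2021.

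[17] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, II," *Annals of Statistics*, vol. 19, 1991.

[18] D. L. Lukes, "Optimal regulation of nonlinear dynamical systems," *SIAM Journal on Control*, vol. 7, pp. 75–100, 1969.

[19] V. I. Arnold, *Geometrical Methods in the Theory of Ordinary Differential Equations*, 2nd ed., Springer, 1988, ch. 5.
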